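# Learning to Outlast Adaptive Feature Corruption Without New Labels

Claude

*Autonomous unpublished manuscript*

**Abstract** A deployed classifier seldom receives labels, and an adversary may take over its features one after another. We study this arms race when the clean examples are i.i.d. from an arbitrary distribution and the features that are ever corrupted have total value at most $N$. We show that feature redundancy determines the outcome. Let $\beta$ be the largest Bayes error that results from removing two feature sets of value at most $N$ each. For a learner who knows the clean distribution and sees no test labels, the optimal long-run error rate lies between $\beta/2$ and $2\beta$, and the constant 2 cannot be improved. This general learner is inefficient. For norm-bounded linear classifiers over bounded features, we give two efficient algorithms that need only a training sample. The first matches, up to $\epsilon$, the worst hinge loss of a classifier retrained after such a removal, in time polynomial for each fixed norm bound and $\epsilon$. The second comes within a factor 4, plus $\epsilon$, of the worst retrained squared loss after removing value $2N$, in time polynomial in all parameters. On a problem with $n$ conditionally independent features it withstands $0.49n$ corruptions, whereas $O(\sqrt n\log n)$ corruptions defeat every static classifier.

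**Keywords** adaptive adversary · corrupted features · feature redundancy · test-time adaptation

## 1 Introduction

A classifier is trained once on labeled data and is then used for a long time on unlabeled data. An adversary can put that time to use. A spammer learns to manipulate one feature of a message, and then another. An intruder takes over sensors, lets them report honestly for months, and then makes them all lie at once. Nobody tells the classifier which features have been taken over, or whether its predictions are still correct.

Dekel, Shamir and Xiao [6] train linear classifiers that withstand the deletion or random corruption of features of bounded total value. They identify redundancy among the features as a prerequisite for robustness. They leave open the treatment of adversaries who corrupt features progressively, observing that robustness should at least postpone the day on which a classifier must be replaced. We ask how long that day can be postponed if no further labels arrive.

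We assume that the clean examples are i.i.d. and that the features ever touched by the adversary have total value at most $N$. The adversary is otherwise unrestricted. It knows the labels, the learner and even the future examples. Our benchmark is an engineer who is told which features are lost and retrains without them. We show that a learner who is told nothing can compete with an engineer who loses twice as much.

More precisely, suppose that for every two sets of value at most $N$ we have a classifier that ignores both and has error at most $\beta$. Then a long-run error rate of $2\beta+\epsilon$ is achievable, although not efficiently in general. Conversely, if removing two such sets leaves Bayes error $\beta$, every learner can be forced to err at rate $\beta/2$. Both statements hold for every distribution. We also show that the constant 2 in the upper bound is optimal.

The main observation is that a predictor can be audited without labels. We treat its outputs as if they were labels and compute their correlation with each feature. Suppose these correlations agree with those recorded during training, apart from a set of features of value $N$. Then the predictions are as accurate as the benchmark hinge loss, even if the predictor reads corrupted features and the exceptional set is not the corrupted one.

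Our first algorithm averages a pool of sparse predictors and drops those that fail the audit. It competes with linear classifiers of $L_1$ norm at most $W$, in time polynomial for fixed $W$ and $\epsilon$ but exponential in $(W/\epsilon)^2$. Our second algorithm audits pairs of features instead. It is polynomial in all parameters, but competes in squared loss and loses a factor of 4.

Related work is reviewed next. Sec. 2 presents the model, the first algorithm and its extension to arbitrary classifiers. Sec. 3 presents the second algorithm, Sec. 4 proves the lower bounds, and Sec. 5 discusses what remains open.

### 1.1 Related Work

The classifiers of [6, 8] and the feature-subset ensembles of [10, 17] are *static*: each prediction depends only on the current instance. Thm. 5 shows that no static classifier can match our guarantees. The transductive learner of [18] looks at the test set, but it competes with the robust risk of a single classifier, which is at least $1/2-o(1)$ in the example of Sec. 4.2. The learners of [9] and [12] handle arbitrary test distributions by abstaining or by rejecting the test set. Ours must predict on every instance.

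The closest models come from work on Byzantine sensors. Source coding [13] and function computation with vanishing error [1] have been studied for known distributions on finite alphabets, with decoding after a whole block is seen. Checking the statistics of a candidate set of honest sensors, and the indistinguishability argument behind Thm. 3, are standard there. Online robust mean estimation [11] also has a fixed set of malicious sensors, with the honest ones drawing independent samples from a common distribution. Statistical tests for locating shifted features appear in [14]. We allow arbitrary dependence among features and noisy labels, predict online, and need not identify the corrupted set.

Several of our tools are known. Lemma 2 uses Chow's argument that a halfspace is determined by its correlations with the inputs [4]. Balsubramani and Freund [2] use known correlations to predict on unlabeled, uncorrupted data. The clipped iteration in Sec. 2.3 is from [20] (see also [5]), and we use boosting [7] and the halving argument [15]. Controlling squared loss under distribution shift through second moments goes back at least to [16]. The charging rule of Sec. 3 is that of Bar-Yehuda and Even [3].

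## 2 Auditing an Ensemble

We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$ and $\mathrm{clip}(a)=\max\{-1,\min\{a,1\}\}$. The average over a sample $U$ is denoted by $\hat{\mathbb E}_U$.

### 2.1 Adaptive Feature Corruption

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, where $\mathcal X=[-1,1]^n$. As in [6], feature $j$ has a value $v_j>0$, and $V(A)=\sum_{j\in A}v_j$. The learner knows these values, the budget $N$ and the horizon $T$. It receives a training set $S$ of $m$ independent examples from $\mathcal D$.

A further independent sequence $(\mathbf x_t,y_t)_{t=1}^T$ is drawn from $\mathcal D$, and the adversary replaces each $\mathbf x_t$ by some $\tilde{\mathbf x}_t\in\mathcal X$. The corruption is *admissible* if the set

$$B=\{j:\ \tilde x_{t,j}\ne x_{t,j}\text{ for some }t\}$$

satisfies $V(B)\le N$. Our upper bounds hold simultaneously for all admissible corruptions, so it does not matter when or how the adversary makes its choices.

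On round $t$ the learner sees $\tilde{\mathbf x}_t$ and outputs $p_t\in[-1,1]$. It never sees $y_t$. Its cumulative loss is

$$L_T=\sum_{t=1}^T\frac{1-y_tp_t}{2}.$$

Each term is the probability of a mistake when $+1$ is predicted with probability $(1+p_t)/2$. Predicting $\mathrm{sign}(p_t)$ makes at most $2L_T$ mistakes.

A *dictionary* is a set $\Phi$ of $d$ functions $\phi:\mathcal X\to[-1,1]$, each reading a specified set of features. A function *avoids* $A$ if it reads no feature in $A$. The dictionary is *univariate* if each element reads at most one feature. Linear classifiers correspond to the univariate dictionary $\{1,x_1,\dots,x_n\}$. Fix $W\ge1$ and define

$$\mathcal F(A)=\Big\{\sum_{\phi\text{ avoids }A}w_\phi\phi\ :\ \|\mathbf w\|_1\le W\Big\},\qquad H(A)=\min_{f\in\mathcal F(A)}\mathbb E\,[1-yf(\mathbf x)]_+ .$$

Thus $H(A)$ is the hinge loss after retraining without $A$. For a slack $s\ge0$, our benchmark is

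$$H_s=\max\{H(A\cup A'):\ V(A)\le N+s,\ V(A')\le N\}. \tag{1}$$

With unit values and integer $N$, $H_0$ is the worst retrained loss after removing $2N$ features. A different classifier may be used for each removed set, and none of them needs to be robust.

### 2.2 A Mistake Bound

**Theorem 1** *Let $\epsilon,\delta\in(0,1)$, and consider any of the following cases.*

*(a) The dictionary is arbitrary and $s=0$. Put $k=\lfloor16W^2/\epsilon^2\rfloor$ and $K=(2d+1)^k$.*

*(b) The dictionary is univariate and $s>0$. Put $k=\lfloor16W^2/\epsilon^2\rfloor$ and $K=(1+N/s)^k$.*

*(c) The dictionary is univariate, $s=0$, and $H(A)=0$ whenever $V(A)\le2N$. Put $k=\lceil2W^2\ln(8W/\epsilon)\rceil$ and $K=2^k$.*

*There is a learner that uses $m=O\big((W/\epsilon)^2(k\log(2d)+\log(T/\delta))\big)$ training examples such that, with probability at least $1-\delta$, every admissible corruption satisfies*

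$$L_T\ \le\ (H_s+\epsilon)\,T+m\big(1+k\ln(2d+1)\big). \tag{2}$$

*If the dictionary is univariate, training and each round take $K\cdot\mathrm{poly}(n,d,m)$ operations, counting an evaluation of a dictionary element as one operation.*

The additive term in Eq. (2) is polylogarithmic in $d$ and $T$, and does not depend on $N$. In case (b) with $s$ proportional to $N$, the factor $K$ does not depend on $n$ or $N$. In case (c), it is polynomial in $1/\epsilon$ for every fixed margin $1/W$.

We now describe the algorithm. Put $\tau=\epsilon/(4W)$. In Sec. 2.3 we specify a family $\mathcal Q$ of at most $(2d+1)^k$ predictors $q:\mathcal X\to[-1,1]$, which does not depend on the data. Let

$$m=\big\lceil32\,\tau^{-2}\ln\big(8d(2d+1)^kT/\delta\big)\big\rceil .$$

During training, the learner records $\mu_\phi=\hat{\mathbb E}_S[y\phi]$ for each $\phi\in\Phi$ and selects a *pool* $\mathcal P\subseteq\mathcal Q$. It then divides the stream into blocks of $m$ rounds.

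1. On each round, output the average of $q(\tilde{\mathbf x}_t)$ over the current pool.
2. At the end of a block $I$, audit each $q$ in the pool. It *passes* if there is a set $A$ with $V(A)\le N+s$ such that
$$\Big|\frac1m\sum_{t\in I}q(\tilde{\mathbf x}_t)\phi(\tilde{\mathbf x}_t)-\mu_\phi\Big|\le3\tau\quad\text{for all }\phi\text{ avoiding }A. \tag{3}$$
3. Remove the predictors that fail. If the pool becomes empty, restore it.

For a univariate dictionary the audit requires no search. A predictor passes exactly when every element violating Eq. (3) reads a feature, and these features have total value at most $N+s$.

The only probabilistic fact we need about the data concerns the clean examples. Its routine proof is in Appendix A.

**Lemma 1** *With probability at least $1-\delta/2$, the following hold when $U$ is $S$ or the clean version of any full block.*

*(i) $|\hat{\mathbb E}_U[g\phi]-\mathbb E[g\phi]|\le\tau$ for all $\phi\in\Phi$ and $g\in\mathcal Q\cup\{y\}$.*

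*(ii) $\hat{\mathbb E}_U[1-yf]_+\le\mathbb E[1-yf]_++W\tau$ for all $f\in\mathcal F(\emptyset)$.*

We assume this event for the rest of the subsection. The next lemma shows that the adversary cannot make a bad predictor pass the audit.

**Lemma 2** *If $q$ passes the audit of block $I$, its average loss on $I$ is at most $H_s+\epsilon$.*

*Proof* Let $A$ be the set in Eq. (3), let $B$ be the corrupted set, and write $q_t=q(\tilde{\mathbf x}_t)$. If $\phi$ avoids $A\cup B$, then $\phi(\tilde{\mathbf x}_t)=\phi(\mathbf x_t)$. By Lemma 1(i), the block average of $y_t\phi(\mathbf x_t)$ is within $2\tau$ of $\mu_\phi$. Together with Eq. (3), this gives

$$\Big|\frac1m\sum_{t\in I}(y_t-q_t)\phi(\mathbf x_t)\Big|\le5\tau. \tag{4}$$

Let $f\in\mathcal F(A\cup B)$ attain $H(A\cup B)$, and put $a_t=(1-y_tq_t)/2\in[0,1]$. Then

$$a_t=a_t\big(1-y_tf(\mathbf x_t)\big)+a_ty_tf(\mathbf x_t)\ \le\ [1-y_tf(\mathbf x_t)]_++\tfrac12(y_t-q_t)f(\mathbf x_t).$$

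Average over $I$. By Lemma 1(ii), the first term contributes at most $H(A\cup B)+W\tau$. By Eq. (4), the second contributes at most $5W\tau/2$. The total is at most $H_s+\epsilon$. □

We also need some predictor to survive. Say that $q$ *serves* $B$ if $q$ avoids $B$ and there is a set $A\supseteq B$ with $V(A)\le N+s$ such that

$$\big|\hat{\mathbb E}_S[(y-q)\phi]\big|\le\tau\quad\text{for all }\phi\text{ avoiding }A. \tag{5}$$

A pool is *complete* if every set of value at most $N$ is served by one of its members.

**Lemma 3** *If the initial pool $\mathcal P$ is complete, every admissible corruption satisfies $L_T\le(H_s+\epsilon)T+m(1+\ln|\mathcal P|)$.*

*Proof* Let $q$ serve the corrupted set $B$, with $A$ as in Eq. (5). If $\phi$ avoids $A$, the corruption does not affect $q\phi$. Its block average is therefore within $2\tau$ of $\hat{\mathbb E}_S[q\phi]$, and hence within $3\tau$ of $\mu_\phi$. So $q$ passes every audit, and the pool never becomes empty.

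Let $\alpha_b$ be the fraction of the current pool removed after block $b$. The learner's loss is the average loss of the pool, so by Lemma 2 it is at most $m(H_s+\epsilon+\alpha_b)$ on that block. Since $|\mathcal P|\prod_b(1-\alpha_b)\ge1$, we have $\sum_b\alpha_b\le\ln|\mathcal P|$. A final incomplete block costs at most $m$. □

The argument also accommodates repairs. Suppose that the stream has $R$ phases, unknown to the learner, each with its own corrupted set of value at most $N$. A restored pool cannot be exhausted within a single phase, so the pool has at most $R$ lifetimes. In each lifetime $\sum_b\alpha_b\le1+\ln|\mathcal P|$, and Lemma 2 applies to all but $R-1$ of the full blocks. The additive term becomes $Rm(2+\ln|\mathcal P|)$, even if every feature is corrupted at some time.

### 2.3 Building the Pool Efficiently

There may be exponentially many sets $B$ to serve. A small pool suffices because short predictors serve many sets at once.

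A *chain* is a predictor obtained from $q=0$ by successive updates

$$q\leftarrow\mathrm{clip}(q+\sigma\tau\phi),\qquad\sigma\in\{\pm1\},\ \phi\in\Phi .$$

Call $\phi$ *violated* if $|\hat{\mathbb E}_S[(y-q)\phi]|>\tau$. An update is a *correction* if $\phi$ is violated and $\sigma$ is the sign of $\hat{\mathbb E}_S[(y-q)\phi]$.

**Lemma 4** *A chain consisting of corrections has at most $\lfloor\tau^{-2}\rfloor$ updates.*

*Proof* The potential $\hat{\mathbb E}_S(y-q)^2$ is nonnegative and starts at 1. For a correction,

$$\hat{\mathbb E}_S(y-q-\sigma\tau\phi)^2<\hat{\mathbb E}_S(y-q)^2-2\tau^2+\tau^2 .$$

Clipping cannot increase the distance to $y$, so each correction lowers the potential by more than $\tau^2$. □

*Proof of Theorem 1* By Lemmas 1 and 3, it suffices to construct a pool that is complete with probability at least $1-\delta/2$. In cases (a) and (b), let $\mathcal Q$ consist of all chains with at most $k=\lfloor\tau^{-2}\rfloor$ updates.

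In case (a), take $\mathcal P=\mathcal Q$. Given $B$, keep correcting violated elements that avoid $B$. By Lemma 4 this stops within $k$ steps, and the result serves $B$ with $A=B$.

In case (b), a *run* builds a chain at random. If an element that reads no feature is violated, correct it. Otherwise, let $U$ be the set of features read by violated elements. If $U$ is empty, stop. If not, choose $j\in U$ with probability $v_j/V(U)$ and correct a violated element that reads $j$. Every prefix of the chain is added to the pool.

Fix $B$ with $V(B)\le N$, and suppose that the current chain avoids $B$ but does not serve it. If the next correction reads no feature, it avoids $B$. Otherwise we must have $V(U\setminus B)>s$, since $A=U\cup B$ satisfies Eq. (5). The next correction then avoids $B$ with probability

$$\frac{V(U\setminus B)}{V(U)}\ \ge\ \frac{s}{s+N}.$$

A run has at most $k$ corrections. By induction on the number of remaining steps, some prefix serves $B$ with probability at least $(s/(s+N))^k=1/K$.

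In case (c), let $\mathcal Q$ consist of the predictors $\mathrm{sign}(F)$, where $F$ is a sum of $k$ signed dictionary elements. A run starts from $F=0$ and takes $k$ steps. At each step, give the training examples normalized weights proportional to $\exp(-yF/W)$. Call $\phi$ *useful* if the weighted average of $\sigma y\phi$ is at least $1/W$ for some sign $\sigma$. If an element that reads no feature is useful, select it. Otherwise, let $U$ be the set of features read by useful elements, choose $j\in U$ with probability $v_j/V(U)$, and select a useful element that reads $j$. Add the selected $\sigma\phi$ to $F$.

Whenever $U$ is used, we have $V(U)>2N$. Indeed, if $V(U)\le2N$ then $H(U)=0$, so almost surely some $f\in\mathcal F(U)$ has $yf\ge1$ on all of $S$. But no element avoiding $U$ is useful, so the weighted average of $yf$ is less than 1, a contradiction. Each step therefore avoids a fixed $B$ with probability at least $1/2$, and the whole run avoids it with probability at least $1/K$.

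By Hoeffding's lemma, each step multiplies $\hat{\mathbb E}_S\exp(-yF/W)$ by at most $\exp(-W^{-2}+W^{-2}/2)$. After $k$ steps, $q=\mathrm{sign}(F)$ has training error at most $\exp(-k/(2W^2))\le\tau/2$. Thus $|\hat{\mathbb E}_S[(y-q)\phi]|\le\tau$ for every $\phi$, and $q$ serves $B$ whenever it avoids $B$. We add $q$ to the pool.

In cases (b) and (c), perform $\lceil K(n+\ln(2/\delta))\rceil$ independent runs. The probability that some $B$ is left unserved is at most $2^ne^{-n}\delta/2\le\delta/2$.

In all three cases the pool has size $K\cdot\mathrm{poly}(n,m)$. For a univariate dictionary, building, evaluating and auditing one predictor takes $\mathrm{poly}(n,d,m)$ operations. □

### 2.4 Arbitrary Classifiers

The dictionary may itself consist of retrained classifiers of any kind. Let

$$\mathcal J=\{A\cup A':\ V(A)\le N,\ V(A')\le N\}.$$

**Corollary 1** *Suppose that for each $J\in\mathcal J$ we are given, independently of $S$ and the stream, a classifier $h_J:\mathcal X\to\{\pm1\}$ that avoids $J$ and has error at most $\beta$ under $\mathcal D$. There is a learner, not necessarily efficient, that uses $O(\epsilon^{-4}(n+\log(T/\delta)))$ training examples such that, with probability at least $1-\delta$, every admissible corruption satisfies*

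$$L_T\le(2\beta+\epsilon)T+O\big(\epsilon^{-6}(n+\log(T/\delta))^2\big).$$

*Proof* Apply Thm. 1(a) with $\Phi=\{h_J\}$ and $W=1$, so that $d\le2^n$. The hinge loss of $h_J$ is twice its error, so $H_0\le2\beta$. □

A learner who knows $\mathcal D$ can take $h_J$ to be the Bayes classifier on the features outside $J$. Thm. 3 will show that the resulting error rate is within a factor 4 of optimal for every distribution, up to $\epsilon$.

## 3 Solving the Problem with Least Squares

The first algorithm becomes expensive when individual features are weak, because $W$ must then be large. For the squared loss, it is enough to audit the dictionary itself, and this cost disappears.

We allow any target $z\in[-1,1]$ that is a fixed function of the clean example. It may be the label, or the normalized score of a classifier that sees all the features. The target is available on $S$ and hidden on the stream. Suppose that each dictionary element reads at most $r\ge1$ features, and define

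$$\Lambda=\max_{V(A)\le2rN}\ \min_{f\in\mathcal F(A)}\mathbb E\,(f(\mathbf x)-z)^2 .$$

For linear classifiers $r=1$, so the benchmark removes value $2N$.

### 3.1 Discarding Features in Conflict

In this section, put $\tau=\epsilon/(48W^2)$ and $m=\lceil2\tau^{-2}\ln(4(d+1)^2T/\delta)\rceil$. The learner maintains a set $A$ of discarded features, initially empty. Each feature $j$ starts with credit $v_j$. Each block $I$ of $m$ rounds is processed as follows.

1. Find $f\in\mathcal F(A)$ minimizing $\hat{\mathbb E}_S(f-z)^2$. Output $p_t=\mathrm{clip}(f(\tilde{\mathbf x}_t))$ throughout the block.
2. At the end of the block, look for a *conflict*: elements $\phi,\psi$ avoiding $A$, possibly equal, such that
$$\Big|\frac1m\sum_{t\in I}\phi(\tilde{\mathbf x}_t)\psi(\tilde{\mathbf x}_t)-\hat{\mathbb E}_S[\phi\psi]\Big|>2\tau .$$
3. If there is a conflict, choose one and consider the features read by $\phi$ or $\psi$. Subtract the smallest of their credits from each of them. Add to $A$ those whose credit reaches zero.

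A round takes $O(d^2)$ operations. In addition, the learner solves at most $n+1$ convex quadratic programs over its lifetime.

### 3.2 A Loss Bound

**Theorem 2** *With probability at least $1-\delta$, every admissible corruption satisfies*

$$\sum_{t=1}^T(p_t-z_t)^2\le(4\Lambda+\epsilon)T+4m(n+1).$$

When $z=y$, the right-hand side also bounds the number of mistakes of $\mathrm{sign}(p_t)$. More generally, each mistake on a round with $y_tz_t\ge\gamma>0$ contributes at least $\gamma^2$ to the sum.

*Proof* Consider the pairwise products of the functions in $\Phi\cup\{z\}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their averages on $S$ and on every clean full block are within $\tau$ of their expectations. Assume this event, and let $B$ be the corrupted set.

Two elements that avoid $B$ cannot conflict. Each charge therefore falls on at least one feature in $B$ and at most $2r-1$ features outside it. Features in $B$ can pay at most $V(B)$ in total, and a discarded feature has paid its whole value. Hence $V(A\setminus B)\le(2r-1)V(B)$, and at all times

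$$V(A\cup B)\le2rN. \tag{6}$$

Each block with a conflict discards a feature, so there are at most $n$ such blocks. Together with a final incomplete block, they cost at most $4m(n+1)$.

Now consider a full block $I$ without a conflict. Let $f$ be the function used in it, and let $g$ minimize the training loss over $\mathcal F(A\cup B)$. A quadratic form whose argument has $L_1$ norm at most $2W$ changes by at most $4W^2\eta$ when every matrix entry changes by at most $\eta$. This applies to the coefficient vectors of $f-g$ and of $h-z$ for any $h\in\mathcal F(\emptyset)$. Comparing $g$ with the population minimizer and using Eq. (6), we obtain

$$\hat{\mathbb E}_S(g-z)^2\le\Lambda+4W^2\tau .$$

Since $g$ avoids $B$, it follows that

$$\frac1m\sum_{t\in I}\big(g(\tilde{\mathbf x}_t)-z_t\big)^2\le\Lambda+12W^2\tau. \tag{7}$$

On the training set, $f$ is the projection of $z$ onto the convex set $\mathcal F(A)$, which contains $g$. Therefore $\hat{\mathbb E}_S(f-g)^2\le\hat{\mathbb E}_S(g-z)^2$. Both functions use only elements avoiding $A$, and these have no conflict, so

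$$\frac1m\sum_{t\in I}\big(f(\tilde{\mathbf x}_t)-g(\tilde{\mathbf x}_t)\big)^2\le\Lambda+12W^2\tau. \tag{8}$$

Combine Eq. (7) and Eq. (8) using $(a+b)^2\le2a^2+2b^2$. The average loss on $I$ is at most $4\Lambda+48W^2\tau=4\Lambda+\epsilon$, and clipping can only reduce it. □

## 4 Lower Bounds

All the bounds in this section apply even to learners who know $\mathcal D$.

### 4.1 Redundancy Is Necessary

**Theorem 3** *Let $\mathcal D$ be any distribution, let $J\in\mathcal J$, and let $\beta$ be the Bayes error on the features outside $J$. For every learner there is an admissible adversary with $\mathbb EL_T\ge\beta T/2$.*

*Proof* Write $J$ as a disjoint union $B_1\cup B_2$ of sets of value at most $N$. Independently on each round, draw the vector $\mathbf u$ of features outside $J$. Then draw $(\mathbf x^1,y^1)$ and $(\mathbf x^2,y^2)$ independently from $\mathcal D$ conditioned on $\mathbf u$. Let $\tilde{\mathbf x}$ equal $\mathbf u$ outside $J$, $\mathbf x^2$ on $B_1$, and $\mathbf x^1$ on $B_2$.

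For $a=1,2$, the observed stream is a corruption on $B_a$ of a clean stream with labels $y^a$. The learner behaves identically in the two situations, and its two losses sum to 1 whenever $y^1\ne y^2$. With $\pi=\Pr(y=1\mid\mathbf u)$,

$$\Pr(y^1\ne y^2)=\mathbb E\,[2\pi(1-\pi)]\ge\mathbb E\min\{\pi,1-\pi\}=\beta .$$

One of the two expected cumulative losses is therefore at least $\beta T/2$. □

Together, Corollary 1 and Thm. 3 place the optimal long-run error rate between $\beta/2$ and $2\beta$, where $\beta$ is the largest Bayes error over $J\in\mathcal J$.

The doubling of the budget is also unavoidable. Take $2N$ unit-value features, each equal to a uniformly random label. Removing any $2N-1$ of them leaves a perfect linear classifier, yet Thm. 3 forces error rate at least $1/4$. We next show that the leading constants in Corollary 1 and Thm. 1(a) are optimal.

**Theorem 4** *Let $\beta\in(0,1/4]$, $n\ge3$, $v_j=1$ and $N=1$. There is a distribution whose Bayes error is at most $\beta$ after removing any two features, but on which every learner can be forced to have $\mathbb EL_T\ge2\beta(1-n^{-1/2})T$.*

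*Proof* Each pair $e\subset[n]$ has a secret $s_e\in\{-1,0,1\}$, viewed as an element of $\mathbb Z_3$. Independently for each pair, split $s_e$ into $n-2$ uniformly random shares that sum to $s_e$, and give one share to each feature outside $e$. A feature encodes its list of shares as a number in $[-1,1]$.

Under $\mathcal D$, the label $y$ is uniform. With probability $1-4\beta$, all secrets equal $y$. Otherwise they are independent and uniform on $\{y,0\}$. The features outside $e$ reveal $s_e$. Predicting $s_e$, and guessing when it is zero, has error $\beta$.

If feature $a$ is hidden, each pair not containing $a$ lacks a share, and its remaining shares are uniform and independent of everything else. The joint law of the label and the features other than $a$ is thus determined by the joint law of $y$ and $(s_{\{a,b\}})_{b\ne a}$.

Generate each observed instance as follows. With probability $1-4\beta$, let $y^1,\dots,y^n$ all equal one uniform sign. Otherwise, let them be independent uniform signs. Set $s_{\{a,b\}}=(y^a+y^b)/2$ and distribute the shares. For every $a$, the joint law of $y^a$ and $(s_{\{a,b\}})_{b\ne a}$ is the clean one. Hence the observed stream can be coupled with a clean stream that has labels $y^a$ and differs from it only in feature $a$.

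Let $\bar y=\frac1n\sum_ay^a$. Averaged over $a$, the loss of any prediction is at least $(1-|\bar y|)/2$. For independent signs $\mathbb E|\bar y|\le n^{-1/2}$. The expected loss per round, averaged over $a$, is therefore at least $2\beta(1-n^{-1/2})$, and some $a$ attains the claimed bound. □

### 4.2 Static Classifiers and Moving Adversaries

Our algorithms remember past instances, and they rely on the adversary's features staying the same from round to round. Both are essential. For $\theta\in(0,1)$, let $\mathcal D_\theta$ have a uniform label and $n$ unit-value features in $\{\pm1\}$, independent given $y$, with $\Pr(x_j=y\mid y)=(1+\theta)/2$.

**Theorem 5** *On $\mathcal D_\theta$, expected loss at least $1/2-e^{-\theta n/3}$ per round can be forced*

*(a) on every static classifier, by corrupting one fixed set of at most $2\theta n$ features;*

*(b) on every learner, by corrupting a new set of at most $2\theta n$ features on each round.*

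*Proof* Place each feature in $B$ independently with probability $\theta/(1+\theta)$, and set the features in $B$ to $-y$. Given $y$, the resulting features are independent and uniform, so every prediction has expected loss $1/2$. By Chernoff's bound, $|B|>2\theta n$ has probability at most $e^{-\theta n/3}$. For (a), averaging yields a fixed small set with the claimed loss. For (b), redraw $B$ on each round and leave the instance intact if $B$ is too large. □

For comparison, suppose that $\ell$ features remain. Their average divided by $\theta$ has $L_1$ weight norm $1/\theta$, and squared loss at most $1/(\theta^2\ell)$ for the target $y$. Take $\theta=(\ln n)/\sqrt n$, $W=1/\theta$ and $N=0.49n$. Then $\Lambda\le50/\ln^2n$. By Thm. 2, a polynomial-time learner has error rate $o(1)$ once $T$ is a sufficiently large polynomial in $n$. Every static classifier has error $1/2-o(1)$ after only $2\sqrt n\ln n$ corruptions.

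### 4.3 Computation

An efficient version of Corollary 1 for all distributions would decode arbitrary binary linear codes up to half their minimum distance. No polynomial-time algorithm is known for that problem.

Let $P$ be the parity-check matrix of a binary code of length $n$ and distance greater than $2N$, and let $\mathbf a\in\mathbb F_2^n$. Let $\mathcal D_{P,\mathbf a}$ draw a uniform codeword $\mathbf c$ with label $(-1)^{\langle\mathbf a,\mathbf c\rangle}$, and give all features unit value. Gaussian elimination recovers the label after any $2N$ features are removed, so $\beta=0$.

**Theorem 6** *Suppose that a learner, given any such $P$, $\mathbf a$ and $N$, runs in polynomial time and achieves $L_T\le T/3$ with probability at least $2/3$ against every admissible adversary, for some $T=\mathrm{poly}(n)$. Then any $\mathbf e$ of weight at most $N$ can be recovered from $P$, $N$ and $P\mathbf e$ in randomized polynomial time.*

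*Proof* Find any $\mathbf u$ with $P\mathbf u=P\mathbf e$. Present the stream $\tilde{\mathbf x}_t=\mathbf c_t+\mathbf u$, where the $\mathbf c_t$ are independent uniform codewords. This is an admissible corruption of the clean stream $\mathbf c_t+\mathbf u+\mathbf e$. Consequently,

$$\sum_tp_t(-1)^{\langle\mathbf a,\tilde{\mathbf x}_t\rangle}=(-1)^{\langle\mathbf a,\mathbf e\rangle}(T-2L_T).$$

The sign of the left-hand side reveals $\langle\mathbf a,\mathbf e\rangle$ with probability at least $2/3$. Amplify by repetition and let $\mathbf a$ range over the unit vectors. □

## 5 Discussion

When the clean data are i.i.d. and the corruption stays within one set of value $N$, the error rate achievable without new labels is determined, up to a constant factor, by how well the label can be predicted after two such sets are removed. The tolerable amount of corruption can be far larger than any static classifier allows.

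The first algorithm also bears on the tension between sparsity and robustness raised in [6]. For linear classifiers, each member of the pool reads at most $k$ features and is easy to attack. Robustness comes from the variety of the pool and from an audit that looks at every feature.

The main question left open is computational. We have not obtained the hinge-loss guarantee of Thm. 1 in time polynomial in $W$ and $1/\epsilon$, and Thm. 6 does not rule this out for linear classifiers. Our results are theoretical, and we have not tried to optimize the block lengths or evaluated the algorithms empirically.

## A Proof of Lemma 1

Let $M=(2d+1)^k$ and $Z=8dMT/\delta$, so that $m\ge32\tau^{-2}\ln Z$. Fix one of the at most $2T$ samples $U$.

Claim (i) involves at most $2dM$ averages of independent variables in $[-1,1]$. By Hoeffding's inequality, each deviates by more than $\tau$ with probability at most $2e^{-m\tau^2/2}\le2Z^{-16}$.

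For claim (ii), let

$$G=\sup_{f\in\mathcal F(\emptyset)}\big(\hat{\mathbb E}_U[1-yf]_+-\mathbb E[1-yf]_+\big).$$

For a 1-Lipschitz loss and linear functions of $L_1$ norm at most $W$ on $[-1,1]^d$, the expected one-sided uniform deviation is at most $2W\sqrt{2\ln(2d)/m}$. This follows from symmetrization, contraction and the Rademacher bound for the $L_1$ ball [19, Chapter 26]. Thus $\mathbb EG\le W\tau/2$. Replacing one example changes $G$ by at most $2W/m$, so McDiarmid's inequality gives $\Pr(G>W\tau)\le e^{-m\tau^2/8}\le Z^{-4}$.

The total failure probability is at most $2T(4dMZ^{-16}+Z^{-4})\le10dMTZ^{-4}\le\delta/2$. □
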